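# Recovering a Hammerstein Nonlinearity When Almost Half of the Outputs Are Outliers: Sharp Bounds for AR Dynamics and Known Gaussian Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how much input-dependent corruption of the output can be tolerated in recovering the Lipschitz nonlinearity of a Hammerstein system. The linear block is a stable AR(p) filter of known exact order, the input is i.i.d. with a continuous positive density on an interval, the nonlinearity is bounded with oscillation bounded from below, and the noise law is known. A fixed fraction ε of the N outputs carries outliers, which may depend on the system and on all inputs, but not on the noise. For Gaussian noise, or none, an example shows that exact inverse filtering followed by any regression estimate that ignores the order of the data is inconsistent for every ε > 0. Yet in the same setting uniformly consistent recovery is possible precisely when ε < 1/2. The minimax absolute error at an interior point is then asymptotic to Λ/log N without noise, and to 2Λ/log log N in Gaussian noise of fixed variance. The constant Λ is explicit, and it is attained without knowing the AR coefficients. For uniform noise the error has exact order 1/log N.**

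***Index Terms*—Hammerstein system, inverse filtering, minimax lower bound, nonparametric identification, outliers.**

## I. Introduction

This paper concerns the recovery of the static characteristic of a Hammerstein system when part of the output record is wrong. Classical nonparametric estimates [2] regress the output on the current input and count the echo of earlier inputs as noise. For an AR($p$) linear block, Mzyk [1] removes this echo with an estimated inverse filter and then applies kernel or orthogonal series regression. This can lower the variance, while the classical rate is retained. Prewhitening in distributed lag models [3] also improves efficiency. In [1] the disturbance is independent of the input at every instant. We determine how far this can be relaxed: at what fraction $\varepsilon$ of the instants may an arbitrary function of the inputs be added to the output?

In static nonparametric regression no positive fraction is tolerable, as shown by Zhao and Wan [4] and by Moradi *et al.* [5], because the outliers can be spent on the inputs near one point. Error correction is possible in linearly parametrized models [6], [7], and finite-memory basis expansions under randomly timed attacks are studied in [8]. In the location model, outliers independent of the noise permit consistent estimation [9], [10]. That restriction does not rescue static regression, or systems with FIR dynamics (Section II-C). We know of no earlier consistency result for a Lipschitz class under a fixed fraction of input-dependent outliers.

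The echo of an AR block changes the answer. Under assumptions (A1)–(A4) below, for $0<\varepsilon<1/2$ and $\mathcal N(0,\sigma^2)$ noise with bounded $\sigma=\sigma_N\ge0$, the minimax absolute error at an interior point $x$ satisfies

$$R_N\sim\frac{l\,\log\frac1{1-2\varepsilon}}{2\kappa f(x)\log T^*},\qquad T^*=\min\Big\{N,\frac{\sqrt{\log N}}{\sigma}\Big\}.\tag{1}$$

Here $l$ is the Lipschitz constant and $f$ is the input density. Generically $\kappa=1/\log(1/\rho)$, where $\rho$ is the largest modulus of a pole. In contrast, the two-stage scheme of [1] tolerates no positive fraction, even with the exact filter and a robust regression as its second stage.

The mechanism is familiar from repeat–accumulate codes [11]. Each value of the characteristic is nearly repeated many times, the random input interleaves the repetitions, and the recursive filter spreads each of them over many outputs. Two further ideas are borrowed. Our score is Jin's estimate of the proportion of zero means [12], and the Gaussian lower bound matches characteristic functions as in [9], [13]. The new steps are a time-reversal example, a sharp small-ball bound, a rigidity property of the poles, and an exact coupling of two output records.

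## II. Statement of the Problem

### A. Hammerstein System With Outliers

We observe $\{(u_k,y_k)\}_{k=1}^N$, where

$$y_k=v_k+z_k+o_k,\qquad v_k=\sum_{j\ge0}\gamma_j\mu(u_{k-j}).\tag{2}$$

*Assumptions*

**(A1)** $\mu$ belongs to the class $\mathcal M$ of $l$-Lipschitz functions $[0,1]\to[-1,1]$ with $\max\mu-\min\mu\ge\omega$. The constants are known, and $0<\omega<\min\{l,2\}$.

**(A2)** $\sum_j\gamma_j\zeta^j=1/A(\zeta)$, where $A(\zeta)=1-\sum_{i=1}^pa_i\zeta^i$ and $a_p\ne0$. The poles, i.e., the reciprocals of the zeros of $A$, have moduli at most $\bar\rho<1$. Both $p\ge1$ and $\bar\rho$ are known.

**(A3)** $\{u_k\}_{k\in\mathbb Z}$ is i.i.d. with a continuous positive density $f$ on $[0,1]$. The noise $\{z_k\}$ is i.i.d. and independent of the input. Its characteristic function $\varphi$ is known and may depend on $N$.

**(A4)** At most $\varepsilon N$ of $o_1,\dots,o_N$ are nonzero, with $\varepsilon$ known. Their conditional law given the input is arbitrary and may depend on $(\mu,a)$. The pair $(u,o)$ is independent of $z$.

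Let $\mathcal A$ be the compact set of all $a\in\mathbb R^p$ whose poles have moduli at most $\bar\rho$, with $a_p=0$ allowed. Put $\rho_1=(1+\bar\rho)/2$. Uniformly on $\mathcal A$,

$$1+\sum_i|a_i|\le2^p,\qquad|\gamma_j|\le C\rho_1^j,\qquad\|\gamma-\gamma'\|_1\le C|a-a'|.\tag{3}$$

The last bound follows from $1/A-1/A'=(A'-A)/(AA')$.

Fix $x\in(0,1)$, the vector $a$, and, unless stated otherwise, $\varepsilon\in(0,1/2)$. Define

$$R_N=\inf_{\hat\mu}\ \sup_{\mu\in\mathcal M,\ o}E|\hat\mu(x)-\mu(x)|.$$

The infimum includes estimates that know $a$ and $f$; ours will use neither. Constants and $o(1)$ terms never depend on $\mu$ or on the outliers.

### B. Memory of the Linear Block

Let $n(\delta)=\#\{j:|\gamma_j|>\delta\}$.

*Lemma 1:* The limit $\kappa=\lim_{\delta\to0}n(\delta)/\log(1/\delta)$ exists in $(0,\infty)$. If no quotient of two distinct poles is a root of unity, then $\kappa=1/\log(1/\rho)$, where $\rho$ is the largest modulus of a pole.

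*Proof:* For all $j\ge0$ we have $\gamma_j=\sum_mP_m(j)\alpha_m^j$, with distinct poles $\alpha_m$ and nonzero polynomials $P_m$. Let $\theta=(\alpha_m/|\alpha_m|)_m$. The closed group generated by $\theta$ has finitely many components, say $d$. The closed group $\mathbb K$ generated by $\theta^d$ is then a connected torus, possibly a point.

For a residue $r$ modulo $d$, collect the terms of $\gamma_{r+di}$ that have equal $\alpha_m^d$. Either the sequence vanishes identically, or its leading terms give

$$\gamma_{r+di}=\rho_r^{di}\,i^{s}\big(F(\theta^{di})+o(1)\big),$$

where $0<\rho_r<1$, $s\ge0$, and $F$ is a nontrivial linear combination of distinct characters of $\mathbb K$. Since $F$ is real analytic and not identically zero, its zero set has Haar measure zero. By Weyl's equidistribution theorem, the upper density of $\{i:|F(\theta^{di})|\le t\}$ tends to zero with $t$.

This residue therefore contributes $(1+o(1))\log(1/\delta)/(d\log(1/\rho_r))$ to $n(\delta)$. Hence

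$$\kappa=\frac1d\sum_r\frac1{\log(1/\rho_r)},$$

where the sum runs over the nonvanishing residues, which include $r=0$. If the $\alpha_m^d$ are distinct, nothing cancels and every $\rho_r$ equals $\rho$. ■

It follows that

$$\sup_{t\ge\delta}\,\big[n(t/2)-n(2t)\big]=o(\log(1/\delta)).\tag{4}$$

We write

$$\lambda=\log\frac1{1-2\varepsilon},\qquad\Lambda=\frac{l\lambda}{2\kappa f(x)}.$$

### C. Two Competing Characteristics

Fix $l'\in(\omega,l)$. Choose an $l'$-Lipschitz function $\mu_0$ that is constant near $x$, has $\max|\mu_0|<1$, and has oscillation larger than $\omega$. For all sufficiently small $H>0$, the functions

$$\mu_\pm=\mu_0\pm\Delta/2,\qquad\Delta(u)=(H-2l'|u-x|)_+,\tag{5}$$

are $l'$-Lipschitz and belong to $\mathcal M$. If suitable outliers bring the two laws of the data within total variation distance $o(1)$, the triangle inequality gives $R_N\ge(1-o(1))H/2$. The same argument applies to random characteristics in $\mathcal M$ that are independent of the input and the noise.

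In our constructions the limit of $\varepsilon N$ outliers holds with probability tending to one. On the complementary event we set $o=0$, which changes the laws by $o(1)$.

Suppose that the noise-free outputs $v^+$ and $v^-$ differ at no more than $2\lfloor\varepsilon N\rfloor$ instants. Put $o^+=v^--v^+$ on one half of these instants and $o^-=v^+-v^-$ on the other. Then $v^++o^+=v^-+o^-$. We call this operation *masking*.

*Remark 1:* If $\varepsilon\ge1/2$ and $N$ is even, any two systems can be masked, so $R_N\not\to0$. If (A2) is replaced by a known FIR block with $n$ taps, a fixed $H$ with $P(\Delta(u_1)\ne0)\le\varepsilon/n$ can be masked with probability tending to one. Thus for static and FIR systems $R_N\not\to0$ for every $\varepsilon>0$, even without noise.

## III. Regression on the Filtered Data

Grant the method of [1] a perfect first stage, so that

$$y_k^f=y_k-\sum_{i=1}^pa_iy_{k-i}$$

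is computed with the true coefficients. Call an estimate *reversible* if it is a function of the list $\{(u_k,y_k^f)\}_{k=p+1}^N$ and is unchanged when the list is read backwards. Every estimate that treats these pairs as an unordered sample is reversible. Examples are the kernel and orthogonal series estimates, local medians, and the robust estimates of [4], [5].

*Theorem 1:* Let the noise be $\mathcal N(0,\sigma^2)$, $\sigma\ge0$. There is a constant $c=c(l,\omega,f,x)>0$ such that every reversible estimate satisfies

$$\liminf_{N\to\infty}\ \sup_{\mu,o}E|\hat\mu(x)-\mu(x)|\ge\frac{c\,\varepsilon}{p+1}.$$

*Proof:* The symmetric polynomial equation (see [14])

$$A(\zeta)B(1/\zeta)+A(1/\zeta)B(\zeta)=1\tag{6}$$

has a real solution $B(\zeta)=\sum_{i=0}^pb_i\zeta^i$. Indeed, the left side maps $\mathbb R^{p+1}$ linearly into the $(p+1)$-dimensional space of symmetric Laurent polynomials of degree at most $p$. If it vanishes, then $\operatorname{Re}(B/A)=0$ on the unit circle. Since $B/A$ is analytic in the closed disc and real at the origin, $B=0$. The map is therefore bijective.

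Take (5) with $H=2c\varepsilon/(p+1)$. Choose $c$ so small that $\mu_\pm\in\mathcal M$ and $P(\Delta(u_1)\ne0)\le\varepsilon/(2p+2)$. Under $\mu_\pm$ use the outliers

$$o_k^\pm=\mp\sum_{i=0}^pb_i\Delta(u_{k+i}).$$

Their number is at most $\varepsilon N$ with probability tending to one. Write $\frac12-A(\zeta)B(1/\zeta)=\sum_{|i|\le p}c_i\zeta^i$. By (6), $c_{-i}=-c_i$, and

$$y_k^f=\mu_0(u_k)\pm\sum_{|i|\le p}c_i\Delta(u_{k-i})+\tilde z_k,\tag{7}$$

where $\tilde z_k=z_k-\sum_ia_iz_{k-i}$ is stationary Gaussian and independent of the input.

The reflection $k\mapsto N+p+1-k$ preserves the law of $(u,\tilde z)$ and exchanges the two signs in (7). A reversible estimate thus has the same law in both cases, up to $o(1)$ in total variation. Its error in one of them is at least $(1-o(1))H/2$. ■

## IV. The Proposed Algorithm

### A. The Method

A *tuning* consists of sequences $T\to\infty$, $\eta\to0$ and $\chi\in(0,1]$ such that, for large $N$,

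$$\big|\{t\in[0,T]:|\varphi(t)|<\chi\}\big|\le\eta T,\qquad T\log^3N\le N\eta^3\chi^3.\tag{8}$$

Let $\Omega=\{t\in[0,T]:|\varphi(t)|\ge\chi\}$ and

$$K(s)=\frac2T\int_\Omega\Big(1-\frac tT\Big)\operatorname{Re}\frac{e^{\mathrm its}}{\varphi(t)}\,dt,\qquad W(s)=\frac{2(1-\cos s)}{s^2}.$$

Then $|K|\le1/\chi$ and $|K'|\le T/\chi$. Since $W(s)=2\int_0^1(1-t)\cos(ts)\,dt$,

$$|EK(s+z_1)-W(Ts)|\le2\eta.\tag{9}$$

Moreover, $W(0)=1$, $|W'|\le1$ and $0\le W(s)\le\min\{1,4/s^2\}$.

A *candidate* is a pair $(\mu',a')\in\mathcal M\times\mathcal A$. Its impulse response is denoted by $\gamma'$ and its noise-free output by $v'$. Put $m=\lceil\log^2N\rceil$.

**Step 1.** For each candidate compute $\bar v_k'=\sum_{j<m}\gamma_j'\mu'(u_{k-j})$ and the score

$$\mathcal S(\mu',a')=\frac1N\sum_{k=m}^NK(y_k-\bar v_k').$$

Retain the compact set $\mathcal F$ of candidates with $\mathcal S\ge1-\varepsilon-\sqrt\eta$.

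**Step 2.** Return

$$\hat\mu_N(x)=\tfrac12\Big(\max_{\mathcal F}\mu'(x)+\min_{\mathcal F}\mu'(x)\Big),\tag{10}$$

or zero if $\mathcal F$ is empty.

### B. Limit Properties

Let $Q(X,\delta)=\sup_cP(|X-c|\le\delta)$; the supremum is attained. We use the Kolmogorov–Rogozin inequality [15]: for independent $X_j$ and an absolute constant $C_0$,

$$Q\Big(\sum_jX_j,\delta\Big)\le C_0\Big(\sum_j\big[1-Q(X_j,\delta)\big]\Big)^{-1/2}.\tag{11}$$

It extends to convergent series, since an independent summand cannot increase $Q$. The first lemma sharpens its constant for our filter.

*Lemma 2:* Fix $q\in(0,1)$ and put $L=\log(1/\delta)$. Let $X,X_0,X_1,\dots$ be i.i.d. with $|X|\le2$. If $P(|\sum_j\gamma_jX_j|\le\delta)\ge q$, then

$$P(|X|>L^{-2})\le\frac{\log(1/q)+o(1)}{\kappa L}$$

as $\delta\to0$, uniformly in the law of $X$.

*Proof:* Fix $s\in(0,1/2)$ and let $\delta_1=\delta^{1-s}$. For the $n(\delta^s)\sim s\kappa L$ indices with $|\gamma_j|>\delta^s$, we have $Q(\gamma_jX,\delta)\le Q(X,\delta_1)$. By (11) there is a number $c$ with

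$$\pi:=P(|X-c|>\delta_1)=O(1/L).$$

For small $\delta$ this forces $|c|\le3$. Put $Y_j=(X_j-c)1\{|X_j-c|>\delta_1\}$ and $S=\sum_j\gamma_jY_j$. With $C_1=1+\|\gamma\|_1$, the event

$$\mathcal E=\{|S+c/A(1)|\le C_1\delta_1\}$$

has probability at least $q$.

We first show that $c$ is small. Choose $j_0=O(\log L)$ with $5\sum_{j\ge j_0}|\gamma_j|\le L^{-3}$. With probability at least $1-j_0\pi\to1$, all $Y_j$ with $j<j_0$ vanish, and then $|S|\le L^{-3}$. This event meets $\mathcal E$, so $c=O(L^{-3})$. With $h=L^{-2}/2$ we obtain

$$P(|X|>L^{-2})\le\beta:=P(|Y_0|>h)\le\pi.$$

Next we show that large terms rarely cancel. Let $\delta_2=2C_1\delta_1/h$ and $J=\{j:|\gamma_j|>\delta_2\}$, so that $|J|\sim(1-s)\kappa L$. The sum $S-\gamma_jY_j$ is independent of $Y_j$ and equals $S$ when $Y_j=0$. Its law is therefore at most $(1-\pi)^{-1}$ times the law of $S$. For a copy $Y$ of $Y_0$ independent of $S$, this gives

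$$\sum_{j\in J}P(\mathcal E,\ |Y_j|>h)\le\frac{E\Big[1\{|Y|>h\}\ \#\big\{j\in J:|\gamma_jY+S+c/A(1)|\le C_1\delta_1\big\}\Big]}{1-\pi}.$$

The counted $\gamma_j$ lie in an interval of length $\delta_2$ and exceed $\delta_2$ in modulus. Their moduli thus lie in $[t,2t]$ for some $t\ge\delta_2$, and by (4) there are $o(L)$ of them. The right side is at most $\pi\cdot o(L)=o(1)$. Consequently,

$$q\le P(\mathcal E)\le(1-\beta)^{|J|}+o(1)\le e^{-\beta|J|}+o(1).$$

Since $s$ can be arbitrarily small, the lemma follows. ■

The next lemma shows that agreement with any fixed positive probability pins down the poles.

*Lemma 3:* Fix $q\in(0,1)$. If a candidate and the true system satisfy $P(|v_0-v_0'|\le\delta)\ge q$, then $\|\gamma-\gamma'\|_1\le C\delta$. The constant depends on neither $\delta$ nor the candidate.

*Proof:* Put $g_j=\gamma_j\mu-\gamma_j'\mu'$ and $\pi_j=1-Q(g_j(u_0),\delta)$. Since $v_0-v_0'=\sum_jg_j(u_{-j})$, (11) gives $\sum_j\pi_j\le C_0^2/q^2$.

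Each of the sets $\{\mu\ge\max\mu-\omega/3\}$ and $\{\mu\le\min\mu+\omega/3\}$ has probability at least $\beta_0=\omega\min f/(3l)$. Among the first $\lfloor C_0^2/(q^2\beta_0)\rfloor+1$ disjoint windows of $2p$ lags, some window $\{s,\dots,s+2p-1\}$ has $\sum\pi_j<\beta_0$. Hence there are points $t,t'$ with $\mu(t)-\mu(t')\ge\omega/3$ and $|g_j(t)-g_j(t')|\le2\delta$ throughout this window.

Dividing by $\mu(t)-\mu(t')$, we find a number $c$ with $|\gamma_j-c\gamma_j'|\le6\delta/\omega$ on the window. The recursions for $\gamma$ and $\gamma'$ now give, for $s+p\le j<s+2p$,

$$\Big|\sum_{i=1}^p(a_i-a_i')\gamma_{j-i}\Big|=\Big|\gamma_j-\sum_{i=1}^pa_i'\gamma_{j-i}\Big|\le\frac{6\cdot2^p\delta}{\omega}.$$

With $\gamma_j=0$ for $j<0$, the rows $(\gamma_{j-1},\dots,\gamma_{j-p})$, $j=1,\dots,p$, form a unit triangular matrix. Increasing $j$ by one multiplies a row by the companion matrix, which is invertible because $a_p\ne0$. Any $p$ consecutive rows therefore form an invertible matrix. Only finitely many values of $s$ are possible, so $|a-a'|\le C\delta$. Apply (3). ■

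*Lemma 4:* Under (8), put $\delta=2T^{-1}\log T$. With probability $1-O(1/N)$, the following hold simultaneously for all candidates and all pairs of candidates:

$$\Big|\mathcal S(\mu',a')-\frac1N\sum_{k=1}^NW\big(T(v_k+o_k-v_k')\big)\Big|\le C\eta,\tag{12}$$

$$\frac1N\#\{1\le k\le N:|v_k'-v_k''|\le\delta\}\le P(|v_0'-v_0''|\le2\delta)+C\eta.\tag{13}$$

The probability in (13) is computed with the pair held fixed.

*Proof:* For large $N$ we have $T\le N$, $m/N\le N^{-1/3}\le\eta$ and $|v_k'-\bar v_k'|\le N^{-3}$. Let $r=\eta\chi/T$. By (3) and the standard covering of a Lipschitz class, there is a net of $e^{O(1/r)}$ candidates that approximates every $\bar v'$ within $r$, for all inputs.

Given $(u,o)$, the terms of a score are independent and bounded by $1/\chi$. By Hoeffding's inequality, the score of a net point deviates from its conditional mean by more than $\eta$ with probability at most $2e^{-N\eta^2\chi^2/2}$.

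For a pair of net points, split the indicators of $\{|\bar v_k'-\bar v_k''|\le3\delta/2\}$ according to $k$ modulo $m$. Each class is i.i.d. and has at least $N/(2m)$ members. The overall average therefore exceeds its mean by more than $\eta$ with probability at most $me^{-N\eta^2/m}$.

By (8), both exponents are at least $\frac12r^{-1}\log N$, so the union bound over the net is $O(1/N)$. Now (9) and the Lipschitz bounds on $K$ and $W$ give (12). The inequality $2r+2N^{-3}\le\delta/2$ gives (13). ■

*Theorem 2:* Under (A1)–(A4), for every tuning,

$$\sup_{\mu,o}E|\hat\mu_N(x)-\mu(x)|\le(1+o(1))\frac{\Lambda}{\log T}.$$

*Proof:* The complement of the event in Lemma 4 contributes $O(1/N)=o(1/\log T)$ to the risk. We work on that event.

Since $W\ge0$ and $W(0)=1$, (12) shows that the true system belongs to $\mathcal F$. Conversely, $W(Ts)\le4/\log^2T$ for $|s|>\delta/2$. Every retained candidate thus satisfies $|v_k+o_k-v_k'|\le\delta/2$ at $(1-\varepsilon-o(1))N$ instants or more. Two retained candidates agree within $\delta$ at $(1-2\varepsilon-o(1))N$ instants or more. For any fixed $q\in(0,1-2\varepsilon)$ and large $N$, (13) gives

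$$P(|v_0'-v_0''|\le2\delta)\ge q.\tag{14}$$

Take one of the two to be the true system. Lemma 3 then gives $\|\gamma'-\gamma\|_1\le C\delta$ throughout $\mathcal F$. For any retained pair, with $g=\mu'-\mu''$, (14) now implies

$$P\Big(\Big|\sum_j\gamma_jg(u_{-j})\Big|\le C'\delta\Big)\ge q.$$

Apply Lemma 2 with $L=\log(1/(C'\delta))\sim\log T$:

$$P(|g(u_0)|>L^{-2})\le\frac{\log(1/q)+o(1)}{\kappa L}.\tag{15}$$

The function $g$ is $2l$-Lipschitz. If $|g(x)|>L^{-2}$, then $|g|>L^{-2}$ at distances less than $(|g(x)|-L^{-2})/(2l)$ from $x$. By (15) this radius tends to zero, so the interval has probability $(1+o(1))f(x)(|g(x)|-L^{-2})/l$. Letting $q\uparrow1-2\varepsilon$, we obtain

$$|g(x)|\le(2+o(1))\Lambda/\log T$$

uniformly over retained pairs. The true value $\mu(x)$ lies in the interval whose midpoint is (10), which completes the proof. ■

### C. Lower Bounds

We use (5) with a shrinking height. Let $L\to\infty$ with $L\le\log N$, fix $\lambda'\in(0,\lambda)$, and set

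$$H=\frac{l'\lambda'}{\kappa f(x)L}.\tag{16}$$

If the two cases can be made indistinguishable for all $l'$ and $\lambda'$, then letting $l'\uparrow l$ and $\lambda'\uparrow\lambda$ gives $R_N\ge(1-o(1))\Lambda/L$.

*Lemma 5:* Let $\log(1/\delta)\sim L$. Call an instant $k$ *quiet* if $\sum_j|\gamma_j|\Delta(u_{k-j})\le\delta$. There is $\varepsilon'<\varepsilon$ such that, with probability tending to one, all but at most $2\varepsilon'N$ of the instants $1,\dots,N$ are quiet.

*Proof:* Let $J=\{j:|\gamma_j|>\delta/L^2\}$. Then $|J|\sim\kappa L$ and $\max J=O(L)$. By (3), $\sum_{j\notin J}|\gamma_j|=O(\delta/L)$. So $k$ is quiet unless $\Delta(u_{k-j})\ne0$ for some $j\in J$.

Since $P(\Delta(u_1)\ne0)\sim\lambda'/(\kappa L)$, the probability of this exception tends to $1-e^{-\lambda'}<2\varepsilon$. Exceptions at instants more than $\max J$ apart are independent. Chebyshev's inequality finishes the proof. ■

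The instants that are not quiet can be masked. It remains to hide the small differences at all the others.

*Theorem 3:* Assume (A1)–(A4).

(i) For any noise laws, including zero noise, $R_N\ge(1-o(1))\Lambda/\log N$.

(ii) For $\mathcal N(0,\sigma^2)$ noise with bounded $\sigma=\sigma_N\ge0$, $R_N\ge(1-o(1))\Lambda/\log T^*$.

*Proof of (i):* We add fine random detail to both characteristics and couple the two details so that most outputs agree exactly. Put

$$L=\log N,\qquad M=\lceil NL^3\rceil,\qquad\tau=1/(NL^7),\qquad\delta=\tau/L^3.$$

Divide $[0,1]$ into $M$ equal cells. Let $\psi_i$ be the continuous trapezoid supported on cell $i$ that equals one except on two margins, each of relative length $L^{-3}$. For $\xi$ uniform on $[0,\tau)^M$, consider

$$\mu_\pm+\sum_i\xi_i\psi_i.\tag{17}$$

The added term has slope $O(1/L)$, so these functions belong to $\mathcal M$ for large $N$. Let $v_k^\pm(\xi)$ be their noise-free outputs, and let $\tilde v_k^\pm(\xi)$ be the parts generated by $u_1,\dots,u_k$.

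Call $k$ *good* if $u_k$ lies on the plateau of its cell $i(k)$ and no other input among $u_1,\dots,u_N$ lies in that cell. An instant fails to be good with probability $O(L^{-3})$. Cut the record into blocks of length $\lfloor L^2\rfloor$. In each complete block that consists of good instants, call all instants after the first $\lceil L\rceil$ *active*. The expected number of inactive instants is $O(N/L)$.

*Coupling the systems started from rest.* Condition on the whole input. Define

$$\tilde D_k=\sum_{j<k}\gamma_j\Delta(u_{k-j}),\qquad e_k=-\tilde D_k\,1\{k\text{ is quiet}\},$$

so that $|e_k|\le\delta$. Draw $\tilde\xi^-$ uniformly. Let $\tilde\xi^+$ agree with it outside the cells of the active instants. At the active instants, in increasing order, set

$$\tilde\xi^+_{i(k)}=\big(\tilde\xi^-_{i(k)}+t_k\big)\bmod\tau,\qquad t_k=e_k-\sum_{j=1}^pa_jG_{k-j}.$$

Here $G_k=\sum_{j<k}\gamma_jd_{k-j}$, where $d_k=\tilde\xi^+_{i(k)}-\tilde\xi^-_{i(k)}$ at active instants and $d_k=0$ otherwise. Each $t_k$ depends only on the input and on coordinates treated earlier. Hence $\tilde\xi^+$ is also uniform given the input. Moreover,

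$$\tilde v_k^+(\tilde\xi^+)-\tilde v_k^-(\tilde\xi^-)=\tilde D_k+G_k.$$

If the addition modulo $\tau$ does not wrap around at an active instant $k$, then $d_k=t_k$ and $G_k=e_k$.

Since $|d_k|\le\tau$ always, the $p$ instants before the first active instant of a block have $|G_k|\le C\tau\rho_1^{L-p}\le\delta$. Up to and including the first wrap-around in that block, we therefore have $|t_k|\le2^p\delta$. Each of these steps wraps around with conditional probability at most $2^pL^{-3}$. A block thus contains a wrap-around with probability $O(1/L)$.

The expected number of instants with $G_k\ne e_k$ is consequently $O(N/L)$. By Lemma 5 and Markov's inequality, the two outputs agree exactly at all but $2\varepsilon'N+o(N)$ instants, with probability tending to one.

*Accounting for the inputs before the record.* Fix a sign and omit it. Let $k_0=\lceil L^2\rceil$. With probability tending to one, the instants $k_0,\dots,k_0+p-1$ are good. Condition on such an input.

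The difference $s_k(\xi)=v_k(\xi)-\tilde v_k(\xi)$ is affine in $\xi$ and satisfies the homogeneous AR recursion for $k>p$. Applying the inverse filter $A$ to the sequence $s_k1\{k\ge k_0\}$ gives a sequence $r_k(\xi)$ supported on those $p$ instants. Let $\Phi(\xi)$ be obtained by adding $r_k(\xi)$ to the coordinate $i(k)$ for each of them. Then

$$\tilde v_k(\Phi(\xi))=v_k(\xi),\qquad k_0\le k\le N.$$

The map $\Phi$ is affine and changes only $p$ coordinates. By (3), it changes them by at most $N^{-3}$ on the whole set $\|\xi\|_\infty\le1$. Its Jacobian therefore tends to one. As $N^{-3}=o(\tau)$, it also keeps a uniform $\xi$ inside $[0,\tau)^M$ with probability tending to one. So the law of $\Phi(\xi)$ is within $o(1)$ of the uniform law in total variation.

By maximal coupling we may adjoin vectors $\xi^\pm$, each uniform given the input, such that $\Phi^\pm(\xi^\pm)=\tilde\xi^\pm$ with probability tending to one. For the exceptional inputs put $\xi^\pm=\tilde\xi^\pm$.

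*Conclusion.* With probability tending to one, $v^+(\xi^+)$ and $v^-(\xi^-)$ differ at no more than $2\lfloor\varepsilon N\rfloor$ instants. Mask these instants and add the same independent noise to both records.

Each $\xi^\pm$ is independent of the input. The conditional law of $o^\pm$ given $(u,\xi^\pm)$ is allowed by (A4) for the characteristic (17). The two records coincide with probability tending to one, while the two values at $x$ differ by at least $H-\tau\sim H$. With (16), this proves (i).

*Proof of (ii):* By (i), it suffices to treat the case $T^*=\sqrt{\log N}/\sigma<N$. Write $T=T^*$, $L=\log T$ and $\delta=1/(TL)$. Use $\mu_\pm$ from (5) and (16), condition on the whole input, and mask the instants that are not quiet.

Fix a real even Schwartz function $V$ whose Fourier transform equals one on $[-3,3]$, and let $V_T(s)=TV(Ts)$. At a quiet instant put $d=v_k^+-v_k^-$, so that $|d|\le\delta$, and let

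$$\nu=V_T(\cdot-d)-V_T.$$

Its positive and negative parts $\nu_+$ and $\nu_-$ have a common mass $\alpha\le|d|T\|V'\|_1=O(1/L)$. Let $\Pi_d$ denote the unit mass at $d$. Independently over the quiet instants, choose the outliers so that

$$d+o_k^+\sim\frac{\Pi_d+\nu_-}{1+\alpha},\qquad o_k^-\sim\frac{\Pi_0+\nu_+}{1+\alpha}.$$

This adds $O(N/L)$ outliers in expectation. By Lemma 5, the total is at most $\varepsilon N$ with probability tending to one.

The two displayed laws differ by $(1+\alpha)^{-1}(\Pi_d-\Pi_0)*(\Pi_0-V_T)$. Let $\phi_\sigma$ be the noise density. The two conditional densities of $y_k$ are then within $2\|\phi_\sigma-V_T*\phi_\sigma\|_1$ in $L^1$. By scaling, this equals $2\|w\|_1$, where $w=\phi_1-V_{\sqrt{\log N}}*\phi_1$.

The transform $\hat w(t)=(1-\hat V(t/\sqrt{\log N}))e^{-t^2/2}$ vanishes for $|t|\le3\sqrt{\log N}$. By the Cauchy–Schwarz inequality and Plancherel's theorem,

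$$\|w\|_1\le C(\|\hat w\|_2+\|\hat w'\|_2)=O(N^{-2}).$$

The outputs are conditionally independent, so the two records are within $o(1)$ in total variation. With (16), this proves (ii). ■

### D. The Minimax Error

*Theorem 4:* Assume (A1)–(A4) and $0<\varepsilon<1/2$.

(i) For $\mathcal N(0,\sigma^2)$ noise with bounded $\sigma=\sigma_N\ge0$, formula (1) holds. In particular, $R_N\sim\Lambda/\log N$ for $\sigma=0$, and $R_N\sim2\Lambda/\log\log N$ for fixed $\sigma>0$.

(ii) For noise uniform on a fixed interval, $R_N\asymp1/\log N$.

(iii) For a fixed noise law with $\varphi\ne0$ almost everywhere, in particular for any fixed bounded noise, $R_N\to0$.

Each upper bound is attained by (10), which uses neither $a$ nor $f$.

*Proof:* By Theorems 2 and 3, it suffices to exhibit tunings. For (i) take

$$\eta=\frac1{\log\log N},\qquad\chi=N^{-\eta/8},\qquad T=\min\Big\{N^{1-\eta},\frac{\sqrt{\eta\log N}}{2\sigma}\Big\}.$$

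Then $\varphi\ge\chi$ on $[0,T]$, (8) holds, and $\log T\sim\log T^*$.

For (ii) take $T=N^{1/5}$, $\eta=1/\log N$ and $\chi=\eta^2/T$. Here $|\varphi(t)|=|\sin(ht)|/(ht)$ for some $h>0$. The excluded frequencies satisfy $|\sin(ht)|<h\eta^2$ and have measure $O(\eta^2T)$, so (8) holds.

For (iii), choose for each integer $T$ a threshold $\chi(T)>0$ that excludes a set of measure at most one. Put $\eta=1/T$ and let $T$ grow sufficiently slowly with $N$. A bounded noise has an entire characteristic function, whose zeros are isolated. ■

*Remark 2:* Some condition on the noise is needed. If $\varphi$ has compact support, use the construction of Theorem 3(ii) at every instant, with a fixed large $T$ and a fixed small $H$. The two conditional laws of each output then coincide, so $R_N\not\to0$. See [10] for Fourier conditions in the location model.

*Remark 3:* By (12), the search in Step 1 may be restricted to an $\eta/T$-net of candidates in the metric $\|\mu'-\mu''\|_\infty+\|\gamma'-\gamma''\|_1$. The net point nearest to the true system is still retained, and the error grows by at most $\eta/T$. For Gaussian noise of fixed positive variance, this net has only $e^{O(T/\eta)}=N^{o(1)}$ elements.

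## V. Example

Take the linear block simulated in [1], $v_k=0.8v_{k-1}+\mu(u_k)$, with input uniform on $[0,1]$. The solution of (6) is $B(\zeta)=25/18+(10/9)\zeta$, and (7) becomes

$$y_k^f=\mu_0(u_k)\pm\tfrac{10}9\big(\Delta(u_{k-1})-\Delta(u_{k+1})\big)+\tilde z_k.$$

With Gaussian noise, two outliers for each visit of the input to the tent thus erase the sign of the tent from the unordered filtered sample.

For the same block, $\kappa=1/\log1.25\approx4.48$. With $\varepsilon=0.1$ we get $\Lambda=\frac l2\log^21.25\approx0.0249\,l$.

The constant also depends on the arithmetic of the poles. The poles $0.8$ and $-0.79$ again give $\kappa=1/\log1.25$. For the poles $0.8$ and $-0.8$, every odd term of the impulse response vanishes. Then $\kappa$ is halved, and the constant in (1) doubles.

## VI. Conclusions

In [1], knowledge of the AR structure serves to reduce a variance. Under input-dependent outliers, the same structure makes consistent recovery possible where static and FIR systems do not. With known Gaussian noise and outliers independent of it, regression on the exactly filtered pairs tolerates no positive fraction of outliers. The ordered record tolerates every fraction below one half, and (1) gives the exact asymptotic cost.

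Three questions remain open: the sharp constant for non-Gaussian noise, the case of an unknown noise law, and an efficient algorithm at very low noise.
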